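# On the Contractive Realization of Deep Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Markov models (DMMs) can be made stable by forcing their mean network to be a contraction. This constraint appears to exclude multistability, limit cycles and chaos. We prove that it excludes none of them once the state is latent. Consider a DMM with constant nondegenerate covariance whose mean network is either bounded, with arbitrary weights, or contractive outside a ball. Its trajectories have exactly the law of a linear readout of a finite-dimensional Gaussian DMM whose mean is a global Euclidean contraction. For bounded networks with state-dependent covariance, the same holds with a nonlinear readout. The latent state stores a partly denoised preview of the future, and the proof shows that an exact rolling diffusion sampler contracts when its window is long enough. A counterexample shows that the result depends on how networks behave at infinity and does not follow from stability alone.

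## 1 Introduction

Learned models of stochastic dynamics are expected both to reproduce complicated behavior and to remain stable over long simulations. Deep Markov models address the first demand by representing the mean and covariance of each transition with neural networks. For the second, Drgoňa et al. (2021) proposed constraints that make these networks contractive.

They also identified a drawback: globally contractive mean dynamics cannot have limit cycles or chaotic attractors. They therefore suggested leaving an inner region unconstrained and imposing contraction only outside it. The underlying question is which processes are lost by insisting on global contraction.

In this paper we prove a converse to the contraction criterion. Let $x_{t+1}\sim\mathcal N(f(x_t),G)$, where $G$ is positive definite and the network $f$ is bounded or contractive outside a ball. Then there are a finite dimension $d$, matrices $B,\Pi$, and a map $F:\mathbb R^d\to\mathbb R^d$ such that
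$$z_{t+1}=F(z_t)+B\eta_{t+1},\qquad \operatorname{Lip}F<1,\qquad (\Pi z_t)_{t\ge0}\overset{\text{law}}{=}(x_t)_{t\ge0},$$
where $\eta_t$ is Gaussian white noise. The equality is exact over the infinite horizon, and the noise in the original model may be arbitrarily small. In particular, every process produced by the inner–outer design with constant covariance is also produced by a globally contractive latent model.

Our contributions are as follows.

1. **Exact contractive realization:** we prove the statement above, and a version for state-dependent covariance (Theorems 9 and 10).
2. **Contraction of rolling samplers:** we show that a long denoising window turns a general class of dependent processes into contractions driven by white noise (Theorem 7).
3. **Design of finite networks:** we obtain ReLU approximations whose latent dimension, readout and contraction rate do not depend on the accuracy (Corollary 11).
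4. **Limits of the converse:** we give a smooth, bounded, uniformly ergodic model with no contractive realization by a Lipschitz readout (Proposition 12).

## 2 Related Work

Stability by construction has been studied for recurrent networks by Miller and Hardt (2019), and for stochastic models by Lawrence et al. (2020) and Drgoňa et al. (2021). Mikhaeil et al. (2022) discuss the conflict between bounded gradients and chaotic dynamics. Bishop (2022) approximates, uniformly in time, random systems that already contract on average. Ortega and Rossmannek (2024) study the laws generated by stochastically contractive state-space systems. Here the target need not contract under its own noise, and its law is reproduced exactly.

Representing a process as a causal function of independent noise is a problem of Wiener (1958), studied for Markov chains by Rosenblatt (1959) and Hanson (1963). The closest recent work is Doukhan and Truquet (2026). They show that the natural innovations of an ergodic autoregression can give a poor representation, and they obtain exponentially decaying dependence for uniformly ergodic chains through regeneration. That representation is measurable, and it forgets the past at random times. Ours is Lipschitz in the state and the noise, and it contracts at every step for every noise value.

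Fathi et al. (2024) use the heat flow map of Kim and Milman (2012) to transport a Gaussian onto any log-Lipschitz perturbation of it. Applied to a trajectory, their map is not causal and their bound grows exponentially with the horizon. Theorem 7 is a causal, time-invariant counterpart with constants independent of the horizon.

Our sliding noise schedule is that of rolling diffusion (Ruhe et al., 2024), combined with the trigonometric interpolant of Albergo and Vanden-Eijnden (2023). To our knowledge, its contraction property is new. The coupling step adapts the weak Harris argument of Hairer et al. (2011). The eigenfunction normalization in Theorem 9 is standard for transfer operators (Walters, 1975). Our vector fields at infinity resemble those of Graf (1990) in scattering theory.

## 3 Methodology

We first isolate the property of networks that we need and define contractive realizations. We then prove that rolling samplers contract for a general class of systems. Finally, we show that DMMs can be rewritten as members of that class.

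Throughout, $|\cdot|$ is the Euclidean norm and $\gamma$ is the standard Gaussian measure in the relevant dimension. Constants $C,c>0$ may change from line to line. The background results (B1)–(B5) are stated in Section A.1.

### 3.1 Deep Neural Networks at Infinity

**Definition 1.** A Lipschitz map $g:\mathbb R^n\to\mathbb R^m$ is *tame* if there is a continuous, positively homogeneous map $g_\infty$ such that $g-g_\infty$ is bounded and every $p\ne0$ lies in an open cone on which, almost everywhere,
$$Dg(x)\,p=g_\infty(p)+o(1/|x|)\qquad\text{as }|x|\to\infty. \tag{1}$$

**Lemma 2.** Suppose that each activation $v$ is Lipschitz and satisfies $v'(t)=a_\pm+O(e^{-c|t|})$ as $t\to\pm\infty$. Then every feedforward network with these activations is tame.

*Proof.* We prove (1) with error $O(e^{-c|x|})$ by induction over the neurons. It holds for affine maps and is preserved by linear combinations.

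Let $g$ be a scalar preactivation, and put $v_\infty(t)=a_\pm t$ for $\pm t\ge0$. Then $v\circ g-v_\infty\circ g_\infty$ is bounded. If $g_\infty(p)=0$, then $|D(v\circ g)p|\le\operatorname{Lip}(v)|Dg\,p|$, which is exponentially small. If $\pm g_\infty(p)>0$, shrink the cone so that $\pm g(x)\ge c|x|-C$ on it. Near $g(x)$, the function $v(t)-a_\pm t$ has an exponentially small Lipschitz constant. Hence $D(v\circ g)p=a_\pm g_\infty(p)+O(e^{-c|x|})$. ∎

The lemma covers ReLU, LeakyReLU, tanh, sigmoid, softplus and SELU, with any depth, weights and biases. A locally Lipschitz function of a bounded tame map is also tame, as is any Lipschitz map that is linear outside a ball.

### 3.2 Deep Markov Models

We consider transitions on $\mathbb R^n$ of the form
$$x_{t+1}\sim\mathcal N\big(f(x_t),G(x_t)\big). \tag{2}$$

**Definition 3.** A *contractive DMM* is a recursion
$$z_{t+1}=F(z_t)+B\eta_{t+1},\qquad z_t\in\mathbb R^d, \tag{3}$$
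with $\operatorname{Lip}F<1$ in the Euclidean norm and independent standard Gaussian vectors $\eta_t\in\mathbb R^n$. It *realizes* a Markov chain with readout $h$ if, for every $x$, there is a random $z_0$, independent of $\eta_1,\eta_2,\dots$, such that $(h(z_t))_{t\ge0}$ has the law of the chain started at $x$.

Any two solutions of (3) with the same noise approach each other geometrically. Thus (3) is mean-square stable and has a unique stationary solution. If it realizes (2) with a continuous readout, then letting $t\to\infty$ shows that its stationary output is a stationary version of (2).

**Definition 4.** Let $\mathcal S$ be a closed convex subset of a Euclidean space. A Lipschitz map $H:\mathcal S\times\mathbb R^n\to\mathcal S$ is *forgetful* if there are $K$ and $\kappa\in(0,1)$ such that any two solutions of $s_{t+1}=H(s_t,y_{t+1})$ with the same inputs satisfy
$$|s_t-s_t'|\le K\kappa^t|s_0-s_0'|.$$
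A *tilted system* is a forgetful map $H$ together with a Lipschitz function $\phi$ satisfying $\int e^{\phi(s,y)}\gamma(dy)=1$ for all $s$. It evolves by
$$Y_{t+1}\sim e^{\phi(s_t,y)}\gamma(dy),\qquad s_{t+1}=H(s_t,Y_{t+1}). \tag{4}$$

For a forgetful map, let $\mathsf d(s_0,s_0')$ be the supremum of $\kappa^{-t}|s_t-s_t'|$ over all times and inputs. This metric is equivalent to the Euclidean one, and each $H(\cdot,y)$ is a $\kappa$-contraction for it. A tilted system may still have complicated dynamics, because its state controls the law of its inputs.

**Lemma 5.** Let $r_{t+1}=R(r_t,\eta_{t+1})$, with $R$ forgetful and $\eta_t$ independent standard Gaussians. For any Lipschitz $h$, the process $h(r_t)$ is a linear readout of a contractive DMM. The DMM and the readout do not depend on the law of $r_0$.

*Proof.* Append $h(r)$ to the state, and extend $R$ to the whole space by nearest-point projection. Both operations preserve forgetfulness, so it suffices to read out $r_t$.

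Choose $k$ so that the $k$-step map is $\frac12$-Lipschitz in the state, and let $L>0$ be a Lipschitz constant for it in the $k$ inputs. Put
$$z_t=(r_t,\dots,r_{t+k-1},\eta_{t+1},\dots,\eta_{t+k}).$$
To update $z_t$, shift both lists, compute $r_{t+k}$ from $r_t$ and the stored inputs, and append a fresh Gaussian. This has the form (3). Differences between two states satisfy
$$|\delta r_{t+k}|^2\le\tfrac12|\delta r_t|^2+2L^2\sum_{j=1}^k|\delta\eta_{t+j}|^2.$$
Hence the update multiplies
$$\sum_{j=0}^{k-1}2^{j/k}|\delta r_{t+j}|^2+4L^2\sum_{j=1}^k4^j|\delta\eta_{t+j}|^2$$
by at most $2^{-1/k}$. A diagonal rescaling makes this expression the squared Euclidean norm. ∎

### 3.3 Contraction of Rolling Samplers

Fix a tilted system and a window length $T\ge2$. Starting from $s_0=s$, the inputs $(Y_1,\dots,Y_T)$ have density $e^{\Phi(s,y)}$ with respect to $\gamma$, where $\Phi=\sum_{i=1}^T\phi(s_{i-1},y_i)$. Let $\zeta_1,\dots,\zeta_T$ be independent standard Gaussians. For $\tau\in[0,1]$, put
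$$\alpha_i=\frac{\pi(i-\tau)}{2T},\qquad W_i=Y_i\cos\alpha_i+\zeta_i\sin\alpha_i,\qquad N_i=Y_i\sin\alpha_i-\zeta_i\cos\alpha_i.$$
Then $dW_i/d\tau=\frac{\pi}{2T}N_i$. The change of variables is orthogonal, so the law of $N$ given $W=w$ is
$$Q(dN)\propto e^{\Phi(s,y)}\gamma(dN),\qquad y_i=w_i\cos\alpha_i+N_i\sin\alpha_i.$$
Define $u_i(\tau,s,w)=\mathbb E_QN_i$.

**Lemma 6.** There are $C$ and $\theta<1$, independent of $T$ and $\tau$, such that $|u_i|\le C$ and
$$|u_i(\tau,s,w)-u_i(\tau,s',w')|\le C\theta^i\,\mathsf d(s,s')+C\sum_{j=1}^T\theta^{\max(i-j,0)}|w_j-w_j'|. \tag{5}$$

*Proof.* Let $L$ bound the Lipschitz constants of $H$ and $\phi$, using the metric $\mathsf d$ on states. No constant below depends on $T,\tau,s$ or $w$.

*Step 1: the conditional chain.* Put $\psi_T=0$ and
$$e^{\psi_{k-1}(s)}=\int e^{\phi(s,y_k)+\psi_k(H(s,y_k))}\gamma(dN_k).$$
By induction, each $\psi_k$ is $L/(1-\kappa)$-Lipschitz. Under $Q$, the density of $N_k$ given $N_1,\dots,N_{k-1}$, with respect to $\gamma$, is
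$$q_k(s_{k-1},N_k)=\exp\big[\phi(s_{k-1},y_k)+\psi_k(s_k)-\psi_{k-1}(s_{k-1})\big].$$
This kernel involves only $w_k,\dots,w_T$. Its logarithm is $\Lambda$-Lipschitz in each argument, for a fixed $\Lambda>0$. Normalization therefore gives $q_k\le Ce^{\Lambda|N_k|}$, so $\mathbb E_Q|N_k|\le C$. For two states at distance $\delta$, the two densities satisfy
$$\min(q_k,q_k')\ge e^{-\Lambda\delta}q_k,\qquad \int|N_k|\,|q_k-q_k'|\,d\gamma\le C\min(1,\delta). \tag{6}$$

*Step 2: loss of memory.* Start two copies of this chain at any time, at distance $\delta$. Couple each pair $N_k,N_k'$ maximally, and let $\delta_m$ be the distance after $m$ steps. By (6),
$$\mathbb E[\delta_{m+1}\mid\text{past}]\le\kappa\delta_m+C_1\min(1,\delta_m).$$
Put $C_2=C_1/(1-\kappa)$ and $\Lambda'=\Lambda/(1-\kappa)$. Iterating, and considering the event that all coupled variables agree, gives
$$\mathbb E\delta_m\le\min\{\kappa^m\delta+C_2,\ (1+C_1)^m\delta\},\qquad \mathbb P(\delta_m\le\kappa^m\delta)\ge e^{-\Lambda'\delta}.$$
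Let $\epsilon=1/(4\Lambda')$ and $\bar\delta=\max(4C_2,\epsilon)$, and fix $m$ with $\kappa^m\le\epsilon/(4\bar\delta)$. For $\omega(\delta)=\min(1,\delta/\epsilon)+b\delta$ we obtain
$$\mathbb E\,\omega(\delta_m)\le\begin{cases}\delta/(2\epsilon)+b(1+C_1)^m\delta,&\delta\le\epsilon,\\ 1-\frac34e^{-\Lambda'\bar\delta}+b(\bar\delta+C_2),&\epsilon\le\delta\le\bar\delta,\\ 1+b\delta/2,&\delta\ge\bar\delta.\end{cases}$$
For small fixed $b>0$, all three bounds are at most $\theta_0\,\omega(\delta)$ for some $\theta_0<1$. Since $\omega(\delta)$ is comparable to $\delta$, it follows that $\mathbb E\delta_k\le C\theta^k\delta$ for all $k$.

By (6), the conditional mean of $N_i$ is Lipschitz in $s_{i-1}$. Thus for $j<i$, the function $m_{ij}(s)=\mathbb E_Q[N_i\mid s_j=s]$ is $C\theta^{i-j}$-Lipschitz. The case $j=0$ gives the first term of (5).

*Step 3: dependence on $w$.* Move $w_j$ by a distance $a\le1$. For every $N$, this changes $\Phi$ by at most $Ca$, so it multiplies $Q$ by a factor in $[e^{-Ca},e^{Ca}]$. Hence $u_i$ changes by at most $Ca$.

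If $j<i$, write $u_i=\mathbb E_Qm_{ij}(s_j)$. The function $m_{ij}$ does not involve $w_j$, and for each $N$ the state $s_j$ moves by at most $La$. Let $\bar s_j$ be the value of $s_j$ at $N=0$. Then
$$\mathbb E_Q\,\mathsf d(s_j,\bar s_j)\le L\sum_{k\le j}\kappa^{j-k}\,\mathbb E_Q|N_k|\le C.$$
Subtracting the constant $m_{ij}(\bar s_j)$ before changing the measure shows that $u_i$ changes by at most $C\theta^{i-j}a$. Subdividing larger moves and summing over $j$ proves (5). ∎

The *rolling sampler* has state $(s,w_1,\dots,w_{T-1})$. Given a fresh input $\eta$, it sets $w_T=\eta$, solves
$$\frac{dw}{d\tau}=\frac{\pi}{2T}\,u(\tau,s,w),\qquad 0\le\tau\le1, \tag{7}$$
and moves to $\big(H(s,w_1(1)),\,w_2(1),\dots,w_T(1)\big)$.

**Theorem 7.** With Gaussian inputs and a suitable initial window, the $s$-component of the rolling sampler has exactly the law (4). For all sufficiently large $T$, the sampler is forgetful. Consequently, every Lipschitz function of the state of a tilted system is a linear readout of a contractive DMM.

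*Proof.* *Exactness.* For a test function $\varphi$,
$$\frac d{d\tau}\mathbb E\varphi(W)=\frac\pi{2T}\,\mathbb E\langle\nabla\varphi(W),u(\tau,s,W)\rangle.$$
By Lemma 6 and (B1), the flow (7) carries the law of $W(0)$ to that of $W(1)$.

Let $\nu_s$ be the law of $(W_1,\dots,W_{T-1})$ at $\tau=0$. Since $W_T(0)=\zeta_T$, the law of $W(0)$ is $\nu_s\otimes\gamma$. At $\tau=1$ we have $W_1=Y_1$, and given $Y_1$, the vector $(W_2,\dots,W_T)$ has law $\nu_{H(s,Y_1)}$. Start the window with law $\nu_{s_0}$. By induction, it has law $\nu_{s_t}$ given $s_0,Y_1,\dots,Y_t$, and the next input to $H$ has the law in (4).

*Contraction.* Fix $\mu\in(\max(\theta,\kappa),1)$ and $c=(\mu-\kappa)/L$. Measure the distance between two sampler states by
$$\Delta=\max\Big\{c\,\mathsf d(s,s'),\ \max_i\mu^{-i}|w_i-w_i'|\Big\}.$$
Appending the same $\eta$ leaves $\Delta$ unchanged. By (5),
$$\mu^{-i}|u_i-u_i'|\le C\Delta\Big(c^{-1}+\sum_{j<i}(\theta/\mu)^{i-j}+\sum_{j\ge i}\mu^{j-i}\Big)\le C_*\Delta,$$
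where $C_*$ does not depend on $T$. So (7) multiplies $\Delta$ by at most $e^{\pi C_*/(2T)}$.

The final shift multiplies the window part of $\Delta$ by at most $\mu$. The new state part is at most $\kappa\Delta+cL\mu\Delta\le\mu\Delta$. One full step therefore has Lipschitz constant at most $\mu\,e^{\pi C_*/(2T)}$, which is below one for large $T$. Grönwall's inequality also gives Lipschitz dependence on $\eta$. Lemma 5 completes the proof. ∎

The mechanism is that each step performs only a fraction $1/T$ of the denoising, while the shift moves every perturbation a full position toward the exit. The theorem already covers non-Gaussian transitions.

**Corollary 8.** Every Markov chain on $[0,1]^n$ with a positive Lipschitz transition density $p$ is realized by a contractive DMM with a linear readout.

*Proof.* Let $\Psi$ apply the standard normal distribution function to each coordinate. Use Theorem 7 with $H(s,y)=\Psi(y)$ and $\phi(s,y)=\log p(s,\Psi(y))$. ∎

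### 3.4 Contractive Realization of Deep Markov Models

**Theorem 9.** Let $f$ be tame and let $G$ be a constant positive definite matrix. Suppose that, for some norm $\|\cdot\|$, some $r>0$ and some $\lambda_0<1$,
$$\|Df(x)\|\le\lambda_0\quad\text{for almost every }x\text{ with }\|f(x)\|>r. \tag{8}$$
Then (2) is realized by a contractive DMM with a linear readout.

Condition (8) holds if $f$ is bounded. It also holds if $\|Df\|\le\lambda_0$ outside a ball. For ReLU networks, the latter is the outer constraint of Drgoňa et al. (2021), because their pointwise affine matrix equals $Df$ almost everywhere.

We will write $f=f_0+\beta$, with $f_0$ a contraction and $\beta$ bounded, and move $\beta$ into the law of the noise. Doing this directly produces the log-density $\langle y,\beta(x)\rangle-\frac12|\beta(x)|^2$, which is not Lipschitz. We cancel the unbounded term by adjusting several future noise vectors in a direction along which the network is nearly affine.

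*Proof.* After a linear change of variables, which only changes the norm in (8), we may assume $G=I$.

*Step 1: splitting the mean.* Choose a Lipschitz function $\sigma:[0,\infty)\to[0,1]$ that is zero on $[0,2r]$, is one on some $[r_1,\infty)$, and satisfies $t|\sigma'(t)|\le\epsilon$. The map $m\mapsto\sigma(\|m\|)m$ is $(1+\epsilon)$-Lipschitz. For small $\epsilon$, condition (8) therefore makes $f_0=\sigma(\|f\|)f$ a $\lambda$-contraction in $\|\cdot\|$, for some $\lambda\in(0,1)$.

The remainder $\beta=f-f_0$ is bounded, is a Lipschitz function of $f$, and vanishes where $\|f\|\ge r_1$. If $f_\infty(p)=0$, then $|D\beta\,p|\le C|Df\,p|$. If $f_\infty(p)\ne0$, then $\beta$ vanishes far out in a cone around $p$. So $\beta$ and $f_0$ are tame, with homogeneous parts $0$ and $f_\infty$. In particular, $f_\infty$ is a $\lambda$-contraction.

*Step 2: a change of variables on $\ell$ noise vectors.* Let $\ell\ge2$. In Steps 2 and 3, constants $C$ are independent of $\ell$, and constants $C_\ell$ may depend on it. For $y=(y_1,\dots,y_\ell)\in\mathbb R^{n\ell}$, define
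$$U_0(y)=0,\qquad U_k(y)=f_\infty(U_{k-1}(y))+y_k.$$
For a unit vector $\vartheta\in\mathbb R^{n\ell}$ and $\rho\in(0,1)$, put
$$p_k=\rho^{2k}U_k(\vartheta),\qquad q_k=p_k-f_\infty(p_{k-1}),\qquad E=\sum_k\rho^{2k}|\vartheta_k|^2.$$
Young's convolution inequality gives $\sum_k\rho^{2k}|U_k(\vartheta)|^2\le CE$, uniformly in $\rho$. By homogeneity,
$$q_k=\rho^{2k}\vartheta_k-(\rho^{-1}-\rho)\rho^{2k-1}f_\infty(U_{k-1}(\vartheta)).$$
Cauchy–Schwarz then gives $\langle q,\vartheta\rangle\ge(1-C(\rho^{-1}-\rho))E$. Fix $\rho$, independently of $\ell$, so that $\langle q,\vartheta\rangle\ge E/2$. Also $|p_\ell|\,|\vartheta_1|\le C\rho^\ell E$.

By continuity, $\vartheta$ has a neighborhood $O$ in the unit sphere such that, for all $y$ in its closure:

- **(i)** $\langle q,y\rangle>0$ and $|p_\ell|\,|y_1|\le C\rho^\ell\langle q,y\rangle$;
- **(ii)** whenever $p_k\ne0$, the vector $U_k(y)$ is nonzero and lies in a cone on which (1) holds for $f_0$ and $\beta$ with $p=p_k$.

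Take a finite cover by such neighborhoods $O_j$, with vectors $p^j,q^j$. Take a subordinate smooth partition of unity $\chi_j$, extended to be constant on rays. Let $\chi$ be a smooth cutoff equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $M\ge1$, define
$$c_j(y)=\chi(|y|/M)\,\chi_j(y)\,\frac{y_1^\top}{\langle q^j,y\rangle},\qquad e(y)=\sum_jq^jc_j(y)\in\mathbb R^{n\ell\times n}.$$
By scaling, $\|D^ke\|\le C_\ell M^{-k}$ for $k=0,1,2$. Moreover,
$$y^\top e(y)=\chi(|y|/M)\,y_1^\top. \tag{9}$$

Let $b$ range over a ball containing the image of $\beta$. For large $M$, the map
$$\Xi_b(y)=y+e(y)b-(b,0,\dots,0)$$
satisfies $\|D\Xi_b-I\|\le\frac12$, so it is a diffeomorphism. It carries $e^{V(b,y)}\gamma(dy)$ to $\gamma$, where
$$V(b,y)=\tfrac12|y|^2-\tfrac12|\Xi_b(y)|^2+\log\det D\Xi_b(y).$$
By (9), $\langle y,\Xi_b(y)-y\rangle=-(1-\chi(|y|/M))\langle y_1,b\rangle$, which vanishes for $|y|\ge2M$. Hence $V$ is Lipschitz in $(b,y)$.

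We take the state $s=(x,y_1,\dots,y_{\ell-1})$ and the input $y_\ell$, and define the Lipschitz map
$$H(s,y_\ell)=(f(x)+\xi_1,\ \xi_2,\dots,\xi_\ell),\qquad \xi=\Xi_{\beta(x)}(y).$$
Equivalently, $H=(f_0(x)+\tilde y_1,\tilde y_2,\dots,\tilde y_\ell)$ with $\tilde y=y+e(y)\beta(x)$.

*Step 3: $H$ is forgetful.* Fix a time horizon. Consider two solutions with the same inputs, started so close together that $|x_t-x_t'|\le1$ up to that horizon. Our bound will not depend on the horizon, so subdividing segments extends it to all initial states.

Write $\delta$ for differences between the two solutions. Let $y^t\in\mathbb R^{n\ell}$ be the buffer at time $t$, including the new input, and let $b_t=\beta(x_t)$. By (B2),
$$\delta f_0(x_t)=A_t\,\delta x_t,\qquad \delta b_t=\hat A_t\,\delta x_t,$$
where $(A_t,\hat A_t)$ lies in the closed convex hull of the Jacobians of $(f_0,\beta)$ within distance $2$ of $x_t$. In particular, $\|A_t\|\le\lambda$. Put
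$$v_t=\delta\big(e(y^t)b_t\big)=e(y^t)\,\delta b_t+\varepsilon_t,\qquad |\varepsilon_t|\le C_\ell M^{-1}|\delta y^t|.$$
With blocks outside $1,\dots,\ell$ taken to be zero,
$$\delta x_t=A_{t-1}\delta x_{t-1}+(\delta y^0)_t+\sum_{i<t}(v_i)_{t-i}. \tag{10}$$

We treat (10) as a linear system with forcing $v_i$. The term $e(y^i)\delta b_i$ is the sum of the vectors $q^j$ with scalar coefficients $c_j(y^i)\delta b_i$.

Suppose that one such coefficient is nonzero. Then $|y^i|\ge M$ and $y^i/|y^i|\in O_j$. Also $\beta$ is nonzero at $x_i$ or at $x_i'$, so $|f_0(x_i)|\le C$. Since $f_0-f_\infty$ and all buffer corrections are bounded,
$$|x_{i+k}-U_k(y^i)|\le C_\ell\qquad(1\le k\le\ell).$$
By (ii) and (1),
$$A_{i+k}\,p_k^j=f_\infty(p_k^j)+o(1),\qquad \hat A_{i+k}\,p_k^j=o(1). \tag{11}$$
Here $o(1)$ tends to zero as $M\to\infty$ with $\ell$ fixed, uniformly over solutions. When $p_k^j=0$, (11) is trivial.

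Since $q_k^j=p_k^j-f_\infty(p_{k-1}^j)$, induction shows that the response of $\delta x_{i+k}$ to the forcing $q^j$ at time $i$ is $p_k^j+o(1)$ for $1\le k\le\ell$. By (11), the corresponding response of $\delta b_{i+k}$ is $o(1)$. After time $i+\ell$ the response decays at rate $\lambda$, and (i) gives $\sum_j|p_\ell^j|\,|c_j|\le C\rho^\ell$. Thus $e(y^i)\delta b_i$ contributes at most $J_k|\delta b_i|$ to $|\delta b_{i+k}|$, where
$$J_k=C\rho^\ell\lambda^{k-\ell}\mathbf 1_{k>\ell}+o(1)\lambda^k.$$

The initial data contribute at most $C_\ell\lambda^t|\delta s_0|$ to $|\delta b_t|$, and $\varepsilon_i$ contributes at most $C_\ell\lambda^{t-i}|\varepsilon_i|$. Put $a_t=|\delta b_t|+\sqrt M\,|\varepsilon_t|$. Each entry leaves the buffer within $\ell$ steps, so
$$|\delta y^t|\le C_\ell\lambda^t|\delta s_0|+C_\ell\sum_{\max(0,t-\ell)\le i<t}a_i. \tag{12}$$
Combining these estimates and absorbing the terms $C_\ell M^{-1/2}$ into $o(1)$ gives
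$$a_t\le C_\ell\lambda^t|\delta s_0|+\sum_{i<t}J_{t-i}\,a_i.$$

Fix $\kappa\in(\max(\lambda,\rho),1)$. Then $\sum_kJ_k\kappa^{-k}\le C(\rho/\kappa)^\ell+o(1)$. Choose $\ell$, and then $M$, so that this is at most $\frac12$. Induction gives $a_t\le2C_\ell\kappa^t|\delta s_0|$. Now (10) and (12) give $|\delta s_t|\le K\kappa^t|\delta s_0|$.

*Step 4: the law of the inputs.* Write $V(s,y_\ell)$ for $V(\beta(x),y)$, and let $L$ be its Lipschitz constant in $s$ for the metric $\mathsf d$. The operator
$$\mathcal T\psi(s)=\log\int e^{V(s,y_\ell)+\psi(H(s,y_\ell))}\gamma(dy_\ell)$$
preserves the class of $L/(1-\kappa)$-Lipschitz functions. The members of this class that vanish at $0$ form a convex set, compact under locally uniform convergence. On this set, $\psi\mapsto\mathcal T\psi-\mathcal T\psi(0)$ is continuous by dominated convergence. By (B3), there are a Lipschitz $\psi$ and a real $c_0$ with $\mathcal T\psi=\psi+c_0$. Then
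$$\phi=V+\psi\circ H-\psi-c_0$$
makes $(H,\phi)$ a tilted system.

Write $\bar y=(y_1,\dots,y_{\ell-1})$ and $Z(x)=\int e^{\psi(x,\bar y)}\gamma(d\bar y)$. Given $x_0=x$, draw $\bar y$ with density $e^{\psi(x,\bar y)}/Z(x)$ with respect to $\gamma$. The full buffer then has density $e^{V+\psi\circ H-c_0}/Z(x)$, so $\xi$ has density
$$e^{\psi(f(x)+\xi_1,\,\xi_2,\dots,\xi_\ell)-c_0}\big/Z(x). \tag{13}$$
Integrating gives $PZ=e^{c_0}Z$, where $P$ is the transition kernel of (2).

We claim that $c_0=0$ and that $Z$ is constant. Under $P$, we have $\|x_{t+1}\|\le\lambda\|x_t\|+C+\|\eta_{t+1}\|$ with Gaussian $\eta_{t+1}$. Thus every exponential moment of $|x_t|$ is bounded in $t$. Since $\log Z$ is Lipschitz, $P^tZ(x)$ stays bounded away from $0$ and $\infty$, which forces $c_0=0$.

Then $Z(x_t)$ is a positive martingale under $P$, so it converges. The chain returns to a fixed ball infinitely often. From that ball it enters any given nonempty open set with probability bounded below. It therefore visits every such set infinitely often, and the continuous function $Z$ must be constant.

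By (13), $x_1\sim\mathcal N(f(x),I)$, and given $x_1$ the new buffer has density $e^{\psi(x_1,\cdot)}/Z$. By induction, the $x$-component of the tilted system has the law (2). Theorem 7 completes the proof. ∎

A variance network can also be absorbed into the latent dynamics. The proof is in Section A.2.

**Theorem 10.** Let $f$ and $G$ be bounded and tame, with $G(x)\succeq cI$ for some $c>0$. Then (2) is realized by a contractive DMM with a readout satisfying
$$|h(z)|\le C(1+|z|),\qquad |h(z)-h(z')|\le C(1+|z|+|z'|)\,|z-z'|.$$

### 3.5 Design of Finite Contractive Networks

The exact map $F$ is defined through the differential equation (7). It can be replaced by a finite network without increasing the latent dimension.

**Corollary 11.** Under the assumptions of Theorem 9, there are $d,B,\Pi$ and $\kappa<1$ with the following property. For every $\epsilon>0$, some finite ReLU network $F_\epsilon$ with $\operatorname{Lip}F_\epsilon\le\kappa$ has a stationary solution $z^\epsilon_t$ of (3) that can be coupled to a stationary trajectory of (2) with
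$$\sup_t\mathbb E|\Pi z_t^\epsilon-x_t|^2\le\epsilon.$$

*Proof.* Take $F,B,\Pi$ from Theorem 9 and fix $\kappa\in(\operatorname{Lip}F,1)$. Mollify $F$, interpolate it on a fine regular triangulation of a large cube, and precompose with the projection onto that cube. This gives piecewise affine maps $F_\epsilon\to F$ locally uniformly, with $\operatorname{Lip}F_\epsilon\le\kappa$. They are ReLU networks by (B4). Stationary solutions driven by the same noise satisfy
$$\|z_t^\epsilon-z_t\|_{L^2}\le(1-\kappa)^{-1}\|F_\epsilon(z_0)-F(z_0)\|_{L^2}.$$
The right side tends to zero by dominated convergence. ∎

## 4 Case Studies

### 4.1 Multistable and Chaotic Mean Dynamics

Theorem 9 applies to $x_{t+1}=W\tanh(x_t)+b+\sigma\eta_{t+1}$ for every $W$, $b$ and $\sigma>0$. It also applies to any Lipschitz dynamics cut off outside a ball, such as a noisy Hénon map.

Such realizations must anticipate the future. Suppose instead that the latent state predicted the next output exactly as the current output does, so that $\Pi F(z)=f(\Pi z)$ for all $z$. The readout $\Pi$ is onto, because $G$ is nondegenerate. Every orbit of $f$ would then converge to the image of the fixed point of $F$. This already fails for $f(x)=2\tanh x$. The window in Section 3.3 supplies the required information about the future.

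### 4.2 Effect of the Activation Function

**Proposition 12.** The chain $x_{t+1}=2\sin x_t+\eta_{t+1}$ is uniformly ergodic, but no contractive DMM realizes it with a Lipschitz readout.

*Proof.* The mean is bounded, so the transition densities have a common lower bound of positive mass. This gives uniform ergodicity.

Suppose that a realization exists, with $\kappa=\operatorname{Lip}F$. By Young's inequality, its stationary output is a Lipschitz function of the noise sequence in $\ell^2$, with constant at most $\operatorname{Lip}(h)\|B\|/(1-\kappa)$. By (B5), the stationary law $P_T$ of $(x_0,\dots,x_T)$ satisfies
$$\mathrm{KL}(Q\,\|\,P_T)\le C\,\mathbb E_Q\big|\nabla\log(dQ/dP_T)\big|^2, \tag{14}$$
with $C$ independent of $T$.

The stationary density $\varpi$ is a mixture of unit Gaussians with means in $[-2,2]$. Hence $\varpi\le1$ and $|(\log\varpi)'(x)+x|\le2$. Take a large $R\in\pi/3+2\pi\mathbb N$ and put $Q=\mathcal N(R,1/R)^{\otimes(T+1)}$. With $\xi_t=x_t-2\sin x_{t-1}$, the left side of (14) is at least
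$$\tfrac12\sum_{t=1}^T\mathbb E_Q\xi_t^2\ge\tfrac T2(R-2)^2.$$

For $0<t<T$, the $t$-th component of the gradient is
$$-R(x_t-R)+\xi_t-2\cos(x_t)\,\xi_{t+1}.$$
Because $2\cos R=1$, this is $O(1+R|x_t-R|+|x_{t+1}-R|)$, so its second moment is $O(R)$. The two end components have second moments $O(R^2)$. Thus (14) gives $TR^2\le C(TR+R^2)$, which fails as $T\ge R\to\infty$. ∎

The mean $2\sin x$ satisfies (8). So tameness cannot be dropped from Theorem 9, even for bounded analytic maps.

## 5 Conclusion

For the DMMs considered here, global contraction places no restriction on the law of the observed process. Multistable, periodic and chaotic mean dynamics with nondegenerate noise are all exact outputs of contractive latent models. The cost is a larger latent state, which carries a preview of the future. The least sufficient latent dimension remains to be determined.

## 6 Limitations and Broader Impact

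The results concern representation and give no training guarantee. We do not bound the latent dimension or readout norm uniformly in the noise level, and the contraction rate cannot be faster than the decay of correlations of the original chain. The latent noise has rank $n$, and the bound on $F$ holds for the whole map, not layer by layer.

The hypotheses do not cover every stable network. For example, we leave open the general case of a stable linear skip connection added to a bounded network. Finally, contraction of a latent model does not imply that the system it describes has a single attractor, which matters when contraction is used as a safety certificate.

## A Supplementary Material

### A.1 Background

**(B1)** Let a velocity field be bounded, continuous, and uniformly Lipschitz in space. A weakly continuous curve of probability measures solving its continuity equation is the image of the initial measure under its flow (Ambrosio et al., 2008, Section 8.1).

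**(B2)** If $g$ is Lipschitz, then $g(x)-g(x')=A(x-x')$ for some $A$ in the closed convex hull of the essential range of $Dg$ on any given neighborhood of the segment $[x,x']$. This follows by mollifying $g$ and integrating along the segment.

**(B3)** A continuous map from a nonempty compact convex subset of a Hausdorff locally convex space to itself has a fixed point (Schauder–Tychonoff).

**(B4)** Every continuous piecewise affine map with finitely many polyhedral pieces is a finite ReLU network (Arora et al., 2018).

**(B5)** An $L$-Lipschitz image of a standard Gaussian measure, in finitely or countably many variables, satisfies (14) with $C=L^2/2$ (Gross, 1975).

### A.2 Proof of Theorem 10

Choose $M\ge1$ so that $g=(f,G)$ takes values in the compact convex set
$$\mathcal S=\{(m,\Sigma):\ |m|\le M,\ M^{-1}I\preceq\Sigma\preceq MI\}.$$
Since $g$ is bounded, $g_\infty=0$.

*A vector field at infinity.* Cover the sphere by finitely many cones from (1), around unit vectors $p_j$. Take them narrow enough that $|x/|x|-p_j|\le1/(4M^2)$ on each. With a subordinate smooth partition of unity, put $\mathcal E(x)=|x|\sum_j\chi_j(x)p_j$. Then
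$$|\mathcal E(x)-x|\le\frac{|x|}{4M^2},\qquad Dg(x)\,\mathcal E(x)\to0\quad\text{as }|x|\to\infty. \tag{15}$$
The flow $\varphi_t$ of $\mathcal E$ on $\mathbb R^n\setminus\{0\}$ is smooth and complete, and it commutes with dilations. We also write $\mathcal E$ for differentiation along this flow. The second part of (15) holds almost everywhere. By continuity of $g$, it bounds the variation of $g$ along every flow line.

*A change of variables.* For $s=(m,\Sigma)$, put $Q_s(x)=(x-m)^\top\Sigma^{-1}(x-m)$. By (15), both $\mathcal E\log Q_s$ and $\mathcal E\log|x|^2$ lie in $[1,3]$ for large $|x|$, uniformly in $s$. So for large $|y|$ there is a unique $\tau=\tau(s,y)$ with
$$Q_s(\varphi_\tau y)=|y|^2. \tag{16}$$
Divide (16) by $|y|^2$ and apply the implicit function theorem. This shows that $\tau$ is a smooth function of $(s,\,y/|y|,\,1/|y|)$, up to and including $1/|y|=0$. Hence $\tau$ and $\partial_s\tau$ are bounded, and $\nabla_y\tau=O(1/|y|)$. Differentiating (16) along the flow gives $1+\mathcal E\tau\ge\frac13$.

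Choose a smooth radial cutoff $\chi$ with values in $[0,1]$, equal to zero for $|y|\le M_1$ and to one for large $|y|$. Let it vary slowly enough in $\log|y|$ that $|\tau\,\mathcal E\chi|\le\frac16$. Define
$$X_s(y)=\varphi_{\chi(y)\tau(s,y)}(y),$$
with $X_s(y)=y$ for $|y|\le M_1$. Since $1+\mathcal E(\chi\tau)\ge\frac16$ and $\chi\tau$ is bounded, $X_s$ maps each flow line bijectively onto itself. Its Jacobian determinant is
$$\big(1+\mathcal E(\chi\tau)\big)\det D\varphi_t(y)\big|_{t=\chi\tau}>0.$$
Thus $X_s$ is a diffeomorphism. Also $D_yX_s$ is bounded and $|X_s(y)|+|\partial_sX_s(y)|\le C|y|$.

*The tilted system.* The map $X_s$ carries $e^{\phi(s,y)}\gamma(dy)$ to $\mathcal N(m,\Sigma)$, where
$$\phi(s,y)=\tfrac12|y|^2-\tfrac12Q_s(X_s(y))-\tfrac12\log\det\Sigma+\log\det D_yX_s(y).$$
For large $|y|$, the first two terms cancel by (16), and the rest is smooth in $(s,y/|y|,1/|y|)$. Hence $\phi$ is Lipschitz.

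Put $H(s,y)=g(X_s(y))$, which is Lipschitz in $y$. If $|y|\le M_1$, it does not depend on $s$. Otherwise, changing $s$ to $s'$ moves $X_s(y)$ along a flow line for a time at most $C|s-s'|$, at distance at least $cM_1$ from the origin. Here $C$ and $c$ do not depend on $M_1$. By (15), $H$ is a $\frac12$-contraction in $s$ when $M_1$ is large.

For this tilted system, $x_{t+1}=X_{s_t}(Y_{t+1})$ has the transition law (2), and $s_{t+1}=g(x_{t+1})$. The pair $(s_{t-1},Y_t)$ is itself the state of a tilted system, with map $((s,y),y')\mapsto(H(s,y),y')$ and log-density $\phi(H(s,y),y')$. Any $x_0$ is obtained by choosing $s_{-1}$ arbitrarily and setting $Y_0=X_{s_{-1}}^{-1}(x_0)$.

By Theorem 7, this pair is a linear readout of a contractive DMM. Composing that readout with the projection onto $\mathcal S\times\mathbb R^n$, and then with $X$, gives $h$ and the stated bounds. ∎

## References

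- Albergo, M. S., and Vanden-Eijnden, E. (2023). Building normalizing flows with stochastic interpolants. *ICLR*.
- Ambrosio, L., Gigli, N., and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.
- Arora, R., Basu, A., Mianjy, P., and Mukherjee, A. (2018). Understanding deep neural networks with rectified linear units. *ICLR*.
- Bishop, A. N. (2022). Universal time-uniform trajectory approximation for random dynamical systems with recurrent neural networks. arXiv:2211.08018.
- Doukhan, P., and Truquet, L. (2026). Functional dependence and synchronous coupling in ergodic autoregressions. arXiv:2607.08567.
- Drgoňa, J., Mukherjee, S., Zhang, J., Liu, F., and Halappanavar, M. (2021). On the stochastic stability of deep Markov models. *NeurIPS*. arXiv:2111.04601.
- Fathi, M., Mikulincer, D., and Shenfeld, Y. (2024). Transportation onto log-Lipschitz perturbations. *Calc. Var. Partial Differential Equations* 63. arXiv:2305.03786.
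- Graf, G. M. (1990). Asymptotic completeness for N-body short-range quantum systems: a new proof. *Comm. Math. Phys.* 132.
- Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97.
- Hairer, M., Mattingly, J. C., and Scheutzow, M. (2011). Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Related Fields* 149.
- Hanson, D. L. (1963). On the representation problem for stationary stochastic processes with trivial tail field. *J. Math. Mech.* 12.
- Kim, Y.-H., and Milman, E. (2012). A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.* 354.
- Lawrence, N. P., Loewen, P. D., Forbes, M. G., Backström, J. U., and Gopaluni, R. B. (2020). Almost surely stable deep dynamics. *NeurIPS*. arXiv:2103.14722.
- Mikhaeil, J. M., Monfared, Z., and Durstewitz, D. (2022). On the difficulty of learning chaotic dynamics with RNNs. *NeurIPS*. arXiv:2110.07238.
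- Miller, J., and Hardt, M. (2019). Stable recurrent models. *ICLR*.
- Ortega, J.-P., and Rossmannek, F. (2024). State-space systems as dynamic generative models. arXiv:2404.08717.
- Rosenblatt, M. (1959). Stationary processes as shifts of functions of independent random variables. *J. Math. Mech.* 8.
- Ruhe, D., Heek, J., Salimans, T., and Hoogeboom, E. (2024). Rolling diffusion models. *ICML*. arXiv:2402.09470.
- Walters, P. (1975). Ruelle's operator theorem and g-measures. *Trans. Amer. Math. Soc.* 214.
- Wiener, N. (1958). *Nonlinear Problems in Random Theory*. MIT Press.
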